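# Uniform central limit theorem for martingales on convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether martingale dependence still raises the entropy exponent in the uniform central limit theorem when the index set is convex. The random fields are linear on a Hilbert space and satisfy the unconditional moment bound $|\xi_i(x)|_p\le p^{1/q}|x|$ for $p\ge2$, where $0<q\le2$. On arbitrary compact sets the critical exponent for tightness is $1/2+1/q$. On convex compact sets we show that it is $1-q/4$, for martingale and independent summands alike. At the critical exponent itself our condition has an extra logarithmic factor.

The proof rests on a comparison inequality valid for every norm on $\mathbb R^N$. The mean norm of a normalized sum of such martingale differences exceeds that of a standard Gaussian vector by a factor of at most $C\sqrt{\log(eN)}$ if $q=2$, and $C_qN^{1/2-q/4}$ if $q<2$. Both orders are optimal.

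## 1. Notations. Statement of the question.

We use the following objects.

**A.** $\mathbb H$ is a real separable Hilbert space with norm $|\cdot|$, and $X\subset\mathbb H$ is a compact set of diameter $D>0$. The entropy $H(X,\epsilon)$ is the logarithm of the least number of closed balls of radius $\epsilon$, with arbitrary centres, that cover $X$. Put
$$X_\delta=\{x-y:\ x,y\in X,\ |x-y|\le\delta\}.$$
The orthogonal projection onto a subspace $V$ is $P_V$.

**B.** $G$ is the isonormal Gaussian process on $\mathbb H$, or a standard Gaussian vector in finite dimension. The Gaussian width and the Gaussian modulus of continuity are
$$w(T)=\mathbf E\sup_{x\in T}G(x),\qquad \omega(\delta)=w(X_\delta).$$
Recall that $\operatorname{diam}T\le\sqrt{2\pi}\,w(T)$, and that $w(AT)\le\|A\|\,w(T)$ for linear $A$.

**C.** $(\Omega,\mathcal F,\mathbf P)$ is a probability space with a filtration $(\mathcal F_i)_{i\ge0}$, and $|\zeta|_p$ is the $L_p$ norm. For $0<q\le2$ we use the Grand Lebesgue norm
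$$\|\zeta\|_{(q)}=\sup_{p\ge2}p^{-1/q}|\zeta|_p.$$
The positive constants $C,c$ are absolute, and $C_q,c_q$ depend only on $q$.

**D.** A *$q$-regular sequence* consists of linear maps $\xi_i:\mathbb H\to L_2(\Omega)$ such that, for every $x$, the variables $\xi_i(x)$ are martingale differences and
$$\|\xi_i(x)\|_{(q)}\le|x|.\tag{1.1}$$
We put $\eta_n(x)=n^{-1/2}\sum_{i\le n}\xi_i(x)$.

Condition (1.1) concerns the law of each field separately and says nothing about conditional variances. Up to normalization, it holds for the $L_2$ distance when the fields have a common law that is Gaussian ($q=2$), log-concave ($q=1$), or a Gaussian chaos of degree $r$ ($q=2/r$).

**Definition 1.1.** The sequence is *tight on $X$* if the fields $\xi_i$ have continuous modifications on $X$ and the laws of $\eta_n$ are tight in $C(X)$.

Tightness gives the central limit theorem (CLT) in $C(X)$ whenever the finite-dimensional laws have Gaussian limits. For stationary ergodic sequences they always do [7].

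Sirota [22, Theorem 2.2] obtained tightness from
$$\int_0^D H^\theta(X,\epsilon)\,d\epsilon<\infty\tag{1.2}$$
with $\theta=1/2+1/q$. That paper notes that $\theta=1/q$ suffices for independent fields, and leaves the best exponent for martingales open. We ask a different question.

**Does the gap between martingales and independent sequences persist when $X$ is convex?**

At the level of exponents it does not. Call the infimum of those $\theta$ for which (1.2) guarantees tightness the *critical exponent*. Theorem 3.1 and Examples 3.1 and 3.2, together with [22], give the following values.

| $q$-regular summands | all compact $X$ | convex compact $X$ |
|---|---|---|
| independent | at most $1/q$ | $1-q/4$ |
| martingale differences | $1/2+1/q$ | $1-q/4$ |

For $T\subset\mathbb H$ define
$$S_q(T)=\sup\ \mathbf E\max_{x\in T_0}\sum_{i=1}^n b_i\xi_i(x).$$
The supremum runs over finite sets $T_0\subset T$, all $q$-regular sequences, all $n$, and all real $b_i$ with $\sum b_i^2=1$. Since $\eta_n(x)$ is bounded in $L_2$ for each $x$, the usual equicontinuity criterion shows that every $q$-regular sequence is tight on $X$ if
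$$\lim_{\delta\to0}S_q(X_\delta)=0.\tag{1.3}$$

Other uniform limit theorems for martingales use conditional, bracketing or pathwise control of the increments [3, 16, 21], or geometric assumptions on the Banach space [5]. A single subgaussian vector is compared with $G$ by Talagrand's theorem [10, Chapter 12]; see [8, 9] for recent strengthenings. That theorem does not apply to our sums, which need not be uniformly subgaussian even when $q=2$.

For a single vector in $\mathbb R^N$, Bourgain's truncation argument [4] gives the factor $N^{1/2-q/4}$. Applied to a martingale sum, whose tail index is $2q/(q+2)$, it gives only $N^{1/(q+2)}$. This is the best general bound we can extract from earlier work. For $q=2$ it equals $N^{1/4}$, and we replace it by $\sqrt{\log N}$.

Our method borrows several ideas.

- Controlling a dual martingale by a convex function goes back to Pisier [18]. Gaussian smoothing of potentials appears in [1].
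- The derivative of the metric projection is used in statistics in [13], and the Wills functional as a bound for likelihoods in [15].
- The integrated risk of the projection is due to Pathak and Zhivotovskiy [17]. Its comparison with information is used by Zadik [24].
- Khribch and Chérief-Abdellatif [9] combine the Donsker–Varadhan inequality with a weighted sum over noise levels for a single vector.

The new step is to approximate the increments of a martingale in a polytope by the directions of random faces that carry little information about it.

## 2. Comparison of martingale sums with the Gaussian width.

For convex $T$ it is enough to bound $S_q(K)$ for polytopes $K\subset T$. We therefore fix a polytope $K\subset\mathbb R^N$ with more than one point, and regard the $\xi_i$ as random vectors in $\mathbb R^N$. By (1.1), $\mathbf E|\xi_i|^2\le2^{2/q}N$.

Let $\tau$ be a measurably chosen vertex of $K$ maximizing $\langle x,\sum b_i\xi_i\rangle$. Put $\tau_i=\mathbf E(\tau\mid\mathcal F_i)\in K$ and $d_i=\tau_i-\tau_{i-1}$. The martingale property gives
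$$\mathbf E\max_{x\in K}\Big\langle x,\sum b_i\xi_i\Big\rangle=\sum_i b_i\,\mathbf E\langle d_i,\xi_i\rangle,
\qquad\sum_i\mathbf E|d_i|^2\le(\operatorname{diam}K)^2.\tag{2.1}$$
Let $U$ be independent of $\mathcal F$, with density $2(1-u)$ on $[0,1]$, and put $Z_i=\tau_{i-1}+Ud_i\in K$. All Gaussian vectors below are independent of each other and of $(\mathcal F,U)$.

Let $\Pi(y)$ be the point of $K$ nearest to $y$. Let $F(y)$ be the face containing $\Pi(y)$ in its relative interior, and let $Q(y)$ be the orthogonal projection onto the linear space parallel to $F(y)$.

The sets $\operatorname{relint}F+N_F$, where $N_F$ is the normal cone of the face $F$, partition $\mathbb R^N$. On each of them $\Pi$ is the projection onto the affine hull of $F$. Thus the Lipschitz map $\Pi$ has derivative $Q$ almost everywhere.

For $\lambda>0$ define
$$\Phi_\lambda(x)=\mathbf E\max_{y\in K}\Big\{\langle y-x,G\rangle-\frac\lambda2|y-x|^2\Big\},
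\qquad\phi(\lambda)=\max_{x\in K}\Phi_\lambda(x).$$
On $K$ we have $0\le\Phi_\lambda\le w(K)$.

**Lemma 2.1.** *For every $\lambda>0$,*
$$\sum_i\mathbf E\,\big|d_i-Q(Z_i+G/\lambda)d_i\big|^2\le 2\phi(\lambda)/\lambda.\tag{2.2}$$

**Proof.** Completing the square gives
$$\Phi_\lambda(x)=\frac N{2\lambda}-\frac\lambda2\,\mathbf E\operatorname{dist}^2(x+G/\lambda,K).$$
The gradient of $\frac12\operatorname{dist}^2(y,K)$ is $y-\Pi(y)$. So $\Phi_\lambda$ is smooth, with Hessian $-\lambda\,\mathbf E[\mathrm{Id}-Q(x+G/\lambda)]$.

Apply Taylor's formula with integral remainder between $\tau_{i-1}$ and $\tau_i$. The linear term has mean zero, and $\mathrm{Id}-Q$ is a projection. Hence
$$\mathbf E\Phi_\lambda(\tau_{i-1})-\mathbf E\Phi_\lambda(\tau_i)=\frac\lambda2\,\mathbf E\big|d_i-Q(Z_i+G/\lambda)d_i\big|^2.$$
The left sides sum to at most $\phi(\lambda)$. ∎

The next lemma is a chaining inequality in which subspaces take the place of nets.

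**Lemma 2.2.** *Let $V_{i,j}$, $j\ge0$, be random subspaces of $\mathbb R^N$. Put $V_{i,-1}=\{0\}$, $W_{i,j}=\sum_{l\le j}V_{i,l}$, and*
$$\alpha_j^2=\sum_i\mathbf E\operatorname{dist}^2(d_i,V_{i,j-1}),\qquad
\beta_j^2=\sum_i b_i^2\,\mathbf E|P_{W_{i,j}}\xi_i|^2.$$
*If $\alpha_j\to0$, then the expected maximum in (2.1) is at most $\sum_{j\ge0}\alpha_j\beta_j$.*

**Proof.** The space $W_{i,j}\ominus W_{i,j-1}$ lies in $W_{i,j}$ and is orthogonal to $V_{i,j-1}$. Orthogonal decomposition therefore gives
$$|\langle d_i,\xi_i\rangle|\le\sum_{j=0}^J\operatorname{dist}(d_i,V_{i,j-1})\,|P_{W_{i,j}}\xi_i|+\operatorname{dist}(d_i,V_{i,J})\,|\xi_i|.$$
Multiply by $|b_i|$, sum over $i$, take expectations and apply Cauchy–Schwarz. The last term contributes at most $2^{1/q}\sqrt N\,\alpha_{J+1}$, which tends to zero. ∎

We shall also use the standard net estimate. Every subspace $W$ contains a set $\mathcal N$ of at most $5^{\dim W}$ vectors of norm at most one such that
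$$|P_Wz|\le2\max_{u\in\mathcal N}|\langle u,z\rangle|\quad\text{for all }z.\tag{2.3}$$

**Theorem 2.1** (the case $q<2$). *For $0<q<2$ and every bounded $T\subset\mathbb R^N$,*
$$S_q(T)\le C_qN^{1/2-q/4}\,w(T).\tag{2.4}$$

**Proof.**

**1.** Convex hulls preserve the width, so we may take $T=K$. Write $w=w(K)$ and $\lambda_j=2^j/w$. Let $V_{i,j}$ be the range of $Q(Z_i+G_j/\lambda_j)$. By (2.1) and (2.2),
$$\alpha_j\le Cw\,2^{-j/2},\qquad j\ge0.$$

**2.** Put $h_K(y)=(2\pi)^{-N/2}\exp(-\operatorname{dist}^2(y,K)/2)$. The McMullen–Vitale inequality for the Wills functional [12, 23] states that $\int h_K\le e^{w(K)}$.

The integral of $h_K$ over $\operatorname{relint}F+N_F$ is the $(\dim F)$-dimensional volume of $F$ times a factor depending only on $N_F$. Replacing $K$ by $5K$ multiplies it by $5^{\dim F}$. Consequently
$$\int5^{\dim F(y)}h_K(y)\,dy=\int h_{5K}\le e^{5w(K)}.\tag{2.5}$$

**3.** Given $(\mathcal F,U)$, the vectors $Y_l=\lambda_lZ_i+G_l$ are independent. Their densities are at most $h_{\lambda_lK}$, because $Z_i\in K$. The space $W_{i,j}$ is a non-random function $W(Y_0,\dots,Y_j)$ of them. Its dimension is at most the sum of the dimensions of the corresponding faces.

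For a fixed subspace $W$ and $p\ge2$, (1.1) and (2.3) give $\mathbf E|P_W\xi_i|^p\le5^{\dim W}(2p^{1/q})^p$. Applying (2.5) to each $\lambda_lK$, we obtain
$$\mathbf E|P_{W_{i,j}}\xi_i|^p
\le\int\mathbf E|P_{W(y_0,\dots,y_j)}\xi_i|^p\prod_{l\le j}h_{\lambda_lK}(y_l)\,dy_l
\le(2p^{1/q})^p\exp(5\cdot2^{j+1}).$$
The choice $p=2^{j+1}$ gives $\beta_j\le C_q2^{j/q}$. Also $\beta_j\le2^{1/q}\sqrt N$.

**4.** Lemma 2.2 now yields
$$S_q(K)\le C_qw\sum_{j\ge0}2^{-j/2}\min(2^{j/q},\sqrt N).$$
Since $q<2$, the terms decay geometrically on both sides of $2^j=N^{q/2}$. This proves (2.4). ∎

For $q=2$ the same proof gives the factor $\log N$. To reach $\sqrt{\log N}$ we keep only the directions that two independently sampled faces nearly share.

**Theorem 2.2** (the subgaussian case). *For every convex compact $X\subset\mathbb H$,*
$$S_2(X)\le C\int_0^1\frac{\omega(Dt)}{t\sqrt{\log(e/t)}}\,dt.\tag{2.6}$$
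*In particular, for every bounded $T\subset\mathbb R^N$,*
$$S_2(T)\le C\sqrt{\log(eN)}\;w(T).\tag{2.7}$$

**Proof.**

**0.** Assume that the integral is finite and, by scaling, that $D=1$. Let $K\subset X$ be a polytope, and put
$$a=\omega(1)=2w(X)\ge\sqrt{2/\pi},\qquad\lambda_t=2^ta\quad(t\ge0).$$
Convexity of $X-X$ gives $\omega(t\delta)\ge t\,\omega(\delta)$ for $0\le t\le1$. We claim that
$$\phi(\lambda_t)\le C\omega(2^{-t/2}).\tag{2.8}$$
Let $\delta=2^{-t/2}$ and $R=\max_{z\in K_\delta}\langle z,G\rangle$. For $x,y\in K$, convexity gives $\langle y-x,G\rangle\le(1+|y-x|/\delta)R$. Maximizing over $|y-x|$, we get
$$\Phi_{\lambda_t}(x)\le\mathbf ER+\frac{\mathbf ER^2}{2\lambda_t\delta^2}.$$
As $R$ is a seminorm of $G$, we have $\mathbf ER^2\le C(\mathbf ER)^2$. Moreover $\mathbf ER\le\omega(\delta)\le a=\lambda_t\delta^2$. This proves (2.8).

**1.** *The subspaces.* Fix $i,j$, and write $Q=Q(Z_i+G_j/\lambda_j)$ and $Q'=Q(Z_i+G_j'/\lambda_j)$. Let $V_{i,j}$ be spanned by the eigenvectors of $QQ'Q$ with eigenvalue at least $1/2$. Then
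$$\dim V_{i,j}\le2\operatorname{tr}(QQ'),\qquad\mathrm{Id}-P_{V_{i,j}}\le2(\mathrm{Id}-QQ'Q).\tag{2.9}$$
For any vector $d$,
$$|d|^2-|Q'Qd|^2=|d-Qd|^2+|(\mathrm{Id}-Q')Qd|^2\le3|d-Qd|^2+2|d-Q'd|^2.$$
So Lemma 2.1 gives $\alpha_{j+1}^2\le20\phi(\lambda_j)/\lambda_j$. Together with $\alpha_0\le1$ and (2.8), this shows that
$$\lambda_j\alpha_j^2\le C\omega(2^{-j/2}),\qquad j\ge0.\tag{2.10}$$

**2.** *Their dimensions.* Define
$$r_i(s)=\mathbf E|\Pi(Z_i+G/s)-Z_i|^2,\qquad k_i(\lambda)=\int_0^\lambda s\,r_i(s)\,ds.$$
The maximum in the definition of $\Phi_s(x)$ is a convex function of $s$, and it is attained only at $\Pi(x+G/s)$. Its derivative in $s$ is therefore $-\frac12|\Pi(x+G/s)-x|^2$, as in [17]. It follows that $r_i$ is non-increasing and
$$\int_\lambda^\infty r_i\le2\phi(\lambda),\qquad\int_0^\infty r_i\le2w(K)\le a.\tag{2.11}$$

Gaussian integration by parts gives
$$\overline Q(x):=\mathbf EQ(x+G/\lambda)=\lambda\,\mathbf E\big[(\Pi(x+G/\lambda)-x)G^{\mathsf T}\big].$$
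By Bessel's inequality, $\operatorname{tr}\overline Q(x)^2\le\lambda^2\,\mathbf E|\Pi(x+G/\lambda)-x|^2$. Since $Q$ and $Q'$ are independent given $Z_i$, (2.9) and the monotonicity of $r_i$ imply
$$\mathbf E\dim V_{i,j}\le2\lambda_j^2r_i(\lambda_j)\le4k_i(\lambda_j).\tag{2.12}$$

**3.** *The information they carry.* Write $\mathcal I$ for mutual information. The identity of Guo, Shamai and Verdú [6] states that, for a bounded vector $Z$ independent of $G$,
$$\mathcal I(Z;\lambda Z+G)=\int_0^\lambda s\,\mathbf E|Z-\mathbf E(Z\mid sZ+G)|^2\,ds.$$
The conditional mean is the best estimator in $L_2$, so $\mathcal I(Z_i;\lambda Z_i+G)\le k_i(\lambda)$.

The space $W_{i,j}$ is a function $W(Y)$ of $Y=(\lambda_lZ_i+G_l,\ \lambda_lZ_i+G_l')_{l\le j}$. Given $Z_i$, the entries of $Y$ are independent of each other and of $\xi_i$. Data processing and subadditivity [20] give
$$\mathcal I(\xi_i;Y)\le\mathcal I(Z_i;Y)\le2\sum_{l\le j}k_i(\lambda_l).$$

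Put $f(z,y)=c|P_{W(y)}z|^2-\dim W(y)\log5$. For small absolute $c$, (1.1) and (2.3) show that $\mathbf Ee^{f(\xi_i,y)}\le2$ for every fixed $y$. The Donsker–Varadhan inequality [20] says that
$$\mathbf Ef(\xi_i,Y)\le\mathcal I(\xi_i;Y)+\log\mathbf Ee^{f(\xi_i,\widetilde Y)},$$
where $\widetilde Y$ is a copy of $Y$ independent of $\xi_i$. With (2.12), this yields
$$\mathbf E|P_{W_{i,j}}\xi_i|^2\le C\Big(1+\sum_{l\le j}k_i(\lambda_l)\Big).\tag{2.13}$$

**4.** *Summation over levels.* For an integer $J\ge0$, Tonelli's theorem gives
$$\sum_{j\ge J}\lambda_j^{-1}\sum_{l\le j}k_i(\lambda_l)=\int_0^\infty r_i(s)\kappa(s)\,ds,$$
where
$$\kappa(s)=\sum_{l\ge0:\ \lambda_l\ge s}\frac{2s}{\max(\lambda_l,\lambda_J)}\le\min\Big(4,\ \frac{2(J+2)s}{\lambda_J}\Big).$$
Split the integral at $s=\lambda_{J/2}$. By (2.11) it is at most $2(J+2)2^{-J/2}a+8\phi(\lambda_{J/2})$.

Also $\sum_{j\ge J}\lambda_j^{-1}\le C2^{-J}a$, and $2^{-J/4}a\le\omega(2^{-J/4})$. So (2.8), (2.13) and $\sum b_i^2=1$ give
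$$\sum_{j\ge J}\beta_j^2/\lambda_j\le C\omega(2^{-J/4}).\tag{2.14}$$

**5.** Divide the indices into the blocks $J\le j\le2J$, where $J=2^m-1$ and $m\ge0$. Put $t_m=2^{-(2^m-1)/4}$. Cauchy–Schwarz in each block, with (2.10) and (2.14), gives
$$\sum_j\alpha_j\beta_j\le C\sum_{m\ge0}2^{m/2}\omega(t_m).$$
For $m\ge1$, the integral of $t^{-1}(\log(e/t))^{-1/2}$ over $[t_m,t_{m-1}]$ is at least $c2^{m/2}$, and $\omega\ge\omega(t_m)$ there. Also $\omega(t_0)\le2^{1/4}\omega(t_1)$. Lemma 2.2 now proves (2.6).

**6.** For (2.7), take $X$ to be the closed convex hull of $T$. Use $\omega(Dt)\le\min(2w(T),\,Dt\sqrt N)$, split the integral at $t=N^{-1/2}$, and recall that $D\le\sqrt{2\pi}\,w(T)$. ∎

**Example 2.1.** Let $G_1,\dots,G_n$ be standard Gaussian vectors in $\mathbb R^N$ with an *arbitrary* joint law. Let $\varepsilon_i$ be independent random signs, independent of these vectors. By (2.7), every norm satisfies
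$$\mathbf E\Big\|n^{-1/2}\sum_i\varepsilon_iG_i\Big\|\le C\sqrt{\log(eN)}\ \mathbf E\|G\|.$$
When $G_i=O_iG$ with fixed orthogonal matrices $O_i$, this follows from the noncommutative Khintchine inequality. Here the coupling may be nonlinear.

For the injective norm of $d\times d\times d$ tensors the bound is $C\sqrt{d\log(ed)}$. The integral (1.2) over unit rank-one tensors, with $\theta=1$, has order $d$.

**Example 2.2** (optimality of (2.4)). Let $0<q\le2$ and let $N$ be large. We construct a symmetric random vector $\zeta_N$ satisfying (1.1), and a polytope $K_N$ inside the ball of radius $N^{-1/2}$, such that
$$w(K_N)\le CN^{q/4-1/2},\qquad\max_{x\in K_N}\langle x,\zeta_N\rangle\ge c_q\quad\text{a.s.}\tag{2.15}$$

Let $\Gamma$ be a standard Gaussian $M\times N$ matrix with rows $z_l$, where $M=\lceil\exp(cN^{q/2})\rceil$. Let $\|\cdot\|_*$ be the norm $\|\cdot\|_{(q)}$ on $\mathbb R^M$ for the uniform measure on the coordinates. Then
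$$\|y\|_*\le C_q(\log M)^{-1/q}|y|,\qquad\|y\|_*^2\le M^{-1}\sum_le^{y_l^2/4}.$$
The first bound comes from maximizing $p^{-1/q}M^{-1/p}$, and the second from $|t|^p\le p^{p/2}e^{t^2/4}$. Chevet's inequality [10] gives
$$\mathbf E\sup_{|x|\le1}\|\Gamma x\|_*\le\mathbf E\|G\|_*+\sqrt N\sup_{|y|\le1}\|y\|_*\le C_q.$$
For small $c$, all rows have length at least $\sqrt N/2$ with probability tending to one. Fix a matrix with this property for which the supremum on the left is at most $2C_q$.

Take $\zeta_N$ uniform on the vectors $\pm z_l/(2C_q)$, and let $K_N$ be the convex hull of the vectors $\pm z_l/(\sqrt N|z_l|)$. Since $w(K_N)\le\sqrt{2\log(2M)/N}$, we obtain (2.15).

The optimality of (2.7) is shown in Example 3.2.

## 3. Uniform CLT on convex sets in entropy terms.

To apply Theorem 2.1 in infinite dimension, we split a convex set into finite-dimensional pieces of small width. Put
$$e_l(T)=\inf\{\epsilon:\ H(T,\epsilon)\le2^l\}.$$

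We use the reverse Urysohn inequality of Figiel, Tomczak-Jaegermann and Pisier [2, Chapter 6]. For every symmetric convex compact $T\subset\mathbb R^j$,
$$\inf_R w(RT)\le Cj\log(2j)\operatorname{vol}(T)^{1/j},\tag{3.1}$$
where $R$ runs over positive definite matrices of determinant one. The following lemma is in the spirit of the volume estimates of Milman and Pisier [14].

**Lemma 3.1.** *For every symmetric polytope $K\subset\mathbb R^N$ and every integer $m\ge0$, there is a subspace $L_m$ of dimension at most $2^{m+1}$ such that*
$$w(P_{L_m^\perp}K)\le C\sum_{l\ge m}(l+1)2^{l/2}e_l(K).\tag{3.2}$$

**Proof.**

**1.** Let $\mathcal A$ be the compact convex set of symmetric matrices $A$ with $0\le A\le\mathrm{Id}$ and $\operatorname{tr}A\le2^m$. Let $\mathcal M$ be the convex set of symmetric parts of the matrices $\mathbf E[v(G)G^{\mathsf T}]$, where $v:\mathbb R^N\to K$ is measurable. Then
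$$w((\mathrm{Id}-A)K)=\sup_{M\in\mathcal M}\operatorname{tr}((\mathrm{Id}-A)M).$$
Write $\mu_1\ge\mu_2\ge\dots$ for the eigenvalues of $M$. Apply the minimax theorem, and for each $M$ let $A$ project onto its leading eigenvectors. This gives
$$\min_{A\in\mathcal A}w((\mathrm{Id}-A)K)\le\sup_{M\in\mathcal M}\sum_{j>2^m}\max(\mu_j,0).\tag{3.3}$$

**2.** Suppose that $\mu_j>0$ and $2^l<j\le2^{l+1}$. Let $V$ be spanned by the first $j$ eigenvectors of $M$. For positive definite $R$ on $V$ with $\det R=1$,
$$j\mu_j\le\mu_j\operatorname{tr}R\le\operatorname{tr}(RM|_V)=\mathbf E\langle RP_Vv(G),G\rangle\le w(RP_VK).$$
Covering $K$ by balls gives $\operatorname{vol}(P_VK)^{1/j}\le Ce_l(K)/\sqrt j$. By (3.1), $\mu_j\le C(l+1)2^{-l/2}e_l(K)$. So the right side of (3.3) is bounded by the right side of (3.2).

**3.** Take a minimizer $A$ in (3.3), and let $L_m$ be spanned by its eigenvectors with eigenvalue above $1/2$. Then $\dim L_m\le2^{m+1}$, and $P_{L_m^\perp}=B(\mathrm{Id}-A)$ for some $B$ with $\|B\|\le2$. This proves (3.2). ∎

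**Theorem 3.1.** *Let $X\subset\mathbb H$ be convex and compact. Every $q$-regular sequence is tight on $X$ in each of the following cases.*

*(a) $0<q<2$ and*
$$\int_0^DH^{1-q/4}(X,\epsilon)\,\log\big(e+H(X,\epsilon)\big)\,d\epsilon<\infty.\tag{3.4}$$

*(b) $q=2$ and*
$$\int_0^1\frac{\omega(Dt)}{t\sqrt{\log(e/t)}}\,dt<\infty.\tag{3.5}$$
*Condition (3.5) holds whenever*
$$\int_0^D\sqrt{H(X,\epsilon)\log(eD/\epsilon)}\,d\epsilon<\infty.\tag{3.6}$$

*In particular, for every $0<q\le2$, condition (1.2) with any $\theta>1-q/4$ is sufficient.*

**Proof.** We verify (1.3). The set $X_\delta$ is symmetric, convex and compact.

**1.** Let $q<2$, and let $K\subset X_\delta$ be a symmetric polytope in $\mathbb R^N$. Take the spaces $L_m$ of Lemma 3.1, with $L_m=\mathbb R^N$ once $2^m\ge N$. Let $P_m$ project onto
$$(L_0+\dots+L_m)\ominus(L_0+\dots+L_{m-1}).$$
These projections sum to the identity, and $P_m$ has rank at most $2^{m+1}$. Moreover $w(P_0K)\le\sqrt2\,\delta$, and $w(P_mK)\le w(P_{L_{m-1}^\perp}K)$ for $m\ge1$.

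By Theorem 2.1,
$$S_q(K)\le\sum_mS_q(P_mK)\le C_q\sum_m2^{m(1/2-q/4)}w(P_mK).$$
Insert (3.2) and interchange the sums. Taking the supremum over $K$ gives
$$S_q(X_\delta)\le C_q\Big(\delta+\sum_{l\ge0}(l+1)2^{l(1-q/4)}e_l(X_\delta)\Big).$$

**2.** If $\epsilon<e_l(X)$, then $H(X,\epsilon)>2^l$. So (3.4) implies $\sum_l(l+1)2^{l(1-q/4)}e_l(X)<\infty$. We also have $e_l(X_\delta)\le\delta$ and $e_{l+1}(X_\delta)\le2e_l(X)$. Dominated convergence proves (a).

**3.** Let $q=2$. Since $X_\delta-X_\delta=2X_\delta$, the Gaussian modulus of $X_\delta$ at $s$ is at most $2\omega(s/2)$. Its diameter is at most $2\delta$. By Theorem 2.2,
$$S_2(X_\delta)\le C\int_0^1\frac{\omega(\delta t)}{t\sqrt{\log(e/t)}}\,dt.$$
Condition (3.5) forces $\omega(0+)=0$, so dominated convergence gives (1.3).

**4.** Dudley's bound $\omega(\delta)\le C\int_0^\delta\sqrt{H(X,\epsilon)}\,d\epsilon$ [10] and Tonelli's theorem show that (3.6) implies (3.5). The last assertion follows from (3.4) when $q<2$, and from (3.6) and Hölder's inequality when $q=2$. ∎

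**Example 3.1** (the exponent $1-q/4$ cannot be lowered, even for i.i.d. summands). Let $0<q\le2$ and $\theta_0=1-q/4$. With the objects of Example 2.2 and a large $m_0$, put
$$\mathbb H=\bigoplus_{m\ge m_0}\mathbb R^{2^m},\qquad X=\prod_{m\ge m_0}m^2K_{2^m}.$$
This set is convex and compact. To define $\xi$, choose $m$ with probability proportional to $m^{-2}$, and place $\zeta_{2^m}$ in the $m$-th block and zero elsewhere. Independent copies $\xi_i$ form a $q$-regular sequence of continuous symmetric fields.

Let $n=m^2$. With probability bounded away from zero, one of the first $n$ fields uses block $m$, and so has norm at least $c_qm^2$ in $C(X)$. Lévy's inequality [10] states that
$$\mathbf P\Big(\max_{i\le n}\|\xi_i\|>t\Big)\le2\,\mathbf P\Big(\Big\|\sum_{i\le n}\xi_i\Big\|>t\Big).$$
Hence $\|\eta_n\|\ge c_qm/2$ with probability bounded away from zero, and the sequence is not tight.

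To estimate the entropy for small $\epsilon$, cover block $m$ by balls of radius $\epsilon/(2m)$. One ball suffices when $m>C\log(1/\epsilon)$. For each other block, use the volume bound and Sudakov's inequality $H(T,s)\le Cw(T)^2/s^2$. Its entropy is at most
$$C\log^6(1/\epsilon)\,\min\big(2^m,\ 2^{m(1-2\theta_0)}\epsilon^{-2}\big)\le C\epsilon^{-1/\theta_0}\log^6(1/\epsilon).$$
Thus $H(X,\epsilon)\le C\epsilon^{-1/\theta_0}\log^7(1/\epsilon)$, and (1.2) holds for every $0<\theta<\theta_0$.

**Example 3.2** (the remaining lower bounds). We multiply independent signs by slowly changing amplitudes, a device familiar from large deviations for martingales [11].

Let $N_m=2^{2^m}$ and $\mathbb H=\bigoplus_{m\ge1}\mathbb R^{N_m}$, with coordinate vectors $v_{m,k}$. Fix integers $n_m\ge2^m$ and put
$$\xi_i(v_{m,k})=\varepsilon_{i,m,k}\,|g_{i,m,k}|^{2/q}.$$
The signs are independent of each other and of the $g$'s. Each vector $(g_{i,m,k})_{k\le N_m}$ is standard Gaussian. At each time step it is resampled with probability $1/n_m$ and otherwise kept, independently for different $m$. This is a stationary and mixing, hence ergodic, sequence of martingale differences.

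For $q=2$ every $\xi_i$ is an isonormal Gaussian process, and (1.1) holds. In general $\xi_i(x)$ has the law of $f(G)=\sum x_kg_k|g_k|^{2/q-1}$. The Maurey–Pisier inequality [19] states that
$$|f-\mathbf Ef|_p\le C\sqrt p\,\big|\,|\nabla f|\,\big|_p.$$
With Minkowski's inequality in $L_{p/2}$, it gives $|\xi_i(x)|_p\le C_qp^{1/q}|x|$. So the sequence is $q$-regular after division by a constant.

We claim that, whenever $2^m\le n\le n_m$,
$$\mathbf P\Big(\max_k|\eta_n(v_{m,k})|\ge c_q2^{m(1/2+1/q)}\Big)\ge c.\tag{3.7}$$
With probability at least $e^{-1}$, block $m$ is not resampled between times $1$ and $n$. Condition on this event. For $0\le t\le c\sqrt n$, each of the events $|g_{1,m,k}|\ge t$ and $n^{-1/2}\sum_{i\le n}\varepsilon_{i,m,k}\ge t$ has probability at least $ce^{-Ct^2}$. Take $t$ to be a small multiple of $2^{m/2}$. Then both occur with probability at least $c/N_m$, independently over $k$. This proves (3.7), which has three consequences.

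**(i)** *The order in (2.7) is optimal.* The set $T=\{v_{m,k}:k\le N_m\}$ has $w(T)\le\sqrt{2\log N_m}$, while $S_2(T)\ge c\log N_m$.

**(ii)** *Without convexity, the exponent $1/2+1/q$ of [22] cannot be lowered.* Take $n_m=2^m$, $\sigma_m=m2^{-m(1/2+1/q)}$, and
$$X=\{0\}\cup\{\sigma_mv_{m,k}:\ m\ge1,\ k\le N_m\}.$$
Since $H(X,\sigma_m)\le C2^m$, condition (1.2) holds for every $0<\theta<1/2+1/q$. The fields are continuous on $X$, because
$$\sum_m\sigma_m\,\mathbf E\max_k|g_{i,m,k}|^{2/q}\le C_q\sum_m m2^{-m/2}<\infty.$$
By (3.7), $\|\eta_{2^m}\|\ge c_qm$ with probability at least $c$. So tightness fails.

**(iii)** *The integral test (3.5) is optimal.* Let $q=2$. Let $\omega_0$ be any non-decreasing function on $(0,1]$ with $\omega_0(0+)=0$ and
$$\int_0^1\frac{\omega_0(t)}{t\sqrt{\log(e/t)}}\,dt=\infty.$$
We construct a convex compact $X$ with $\omega(\delta)\le C(\omega_0(\delta)+\sqrt\delta)$ for small $\delta$, on which tightness fails.

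Put $u_m=\omega_0(1/N_m)$ and $\sigma_m=2^{-m/2}(u_m-u_{m+1})$. Divergence of the integral gives $\sum2^{m/2}u_m=\infty$. Since $u_m=\sum_{l\ge m}2^{l/2}\sigma_l$, it follows that $\sum2^m\sigma_m=\infty$.

Let $X$ be the product of the $\ell_1$ balls of radii $\sigma_m$ in the blocks $\mathbb R^{N_m}$. For $1/N_m\le\delta<1/N_{m-1}$,
$$\omega(\delta)\le\delta\Big(\sum_{l<m}N_l\Big)^{1/2}+C\sum_{l\ge m}2^{l/2}\sigma_l\le\sqrt{2\delta}+C\omega_0(\delta).$$
In particular, each $\xi_i$ is a continuous Gaussian field on $X$.

Choose a non-decreasing sequence $j(m)\ge m$ with $\sum_{l=m}^{j(m)}2^l\sigma_l\ge m$, and put $n_m=2^{j(m)}$. At time $n=n_m$, (3.7) applies to all blocks $m\le l\le j(m)$. Calling its events $A_l$, we have
$$\|\eta_n\|\ge c\sum_{l=m}^{j(m)}2^l\sigma_l\mathbf 1_{A_l}.$$
A weighted average of indicators with mean at least $c$ is at least $c/2$ with probability at least $c/2$. So $\|\eta_{n_m}\|\ge cm$ with probability bounded away from zero, and the CLT fails. For independent fields with the same Gaussian law it holds trivially.

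## 4. Concluding remarks.

Convexity keeps the conditional means of the maximizer inside the index set, which is what Lemma 2.1 needs. For an arbitrary compact set, Theorem 3.1 can be applied to its closed convex hull. For example, suppose that the convex hull of a centered Gaussian field, viewed as a subset of $L_2$, has a closure that is compact and satisfies (3.5). Then every stationary ergodic martingale difference sequence with that marginal law obeys the uniform CLT.

We have not decided whether the logarithms in (3.4) and (3.6) can be removed, that is, whether (1.2) suffices at $\theta=1-q/4$ exactly. Example 3.2(iii) shows that (3.5) is optimal as a test on the size of $\omega$. It does not show that (3.5) is necessary for each individual set. Finally, our proofs need the Grand Lebesgue distance to be dominated by a Hilbert norm, and we make no claim for convex sets with other distances.
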